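# Pairwise Secret Key Agreement from Location: Curvature Determines the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three users observe a common three-dimensional state, such as the triangle formed by their positions. Each measures two smooth functions of the state with Gaussian noise of level $\epsilon$, and a third one with possibly larger noise. Every pair wants a key hidden from the remaining user, and the public discussion is interactive and rate-limited. We determine the degrees-of-freedom region as $\epsilon\to0$, for all public rates. We assume nondegenerate measurements and a compatibility condition on the third noise levels, which holds whenever these levels are equal. The region depends on one Lie bracket for each pair, which the pre-logs of the mutual informations do not detect. For example, if the third noise levels are constant and the ranges are measured one way around the triangle, the keys have $3/2$ degrees of freedom in total, whereas the linearized source has $3$. The converse rests on an entropy inequality for arbitrarily dependent state sequences, which we derive from the smoothing property of Radon transforms.

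## I. Introduction

Correlated observations can be turned into secret keys by public discussion [2], [3], [4]. The problem is harder when several keys must be hidden from different users. Inner and outer bounds for three users were given in [5] for two keys and in [6] for one key per pair. Salimi and Papadimitratos [1] added rate constraints on the public channel and applied the model to mobile users who measure distances and angles. Their bounds do not meet.

Location was proposed as a source for a single key by Gungor, Chen and Koksal [7]. They showed that the key rate grows logarithmically with the beacon power if the eavesdropper lacks an angle measurement, and stays bounded otherwise. The explicit rates in [1] and [7] come from a distance that both users measure. When a distance is measured at one end only, the two users are still strongly correlated through the geometry of the triangle, but the correlation is nonlinear.

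In this paper we find the exact pre-log region of the pairwise keys for a class of smooth sources that includes this situation. Each user has one direction in which it sees the state less well. If the directions of two users are tangent to a common family of surfaces, the pair behaves as in a linear source. Otherwise the pair needs public discussion to gain key, and that discussion uses up the other keys. We determine this tradeoff for all public rates. We also find the exact pre-log of a single key as a function of the number of messages, when all pairs are of the second kind and the third user is a silent eavesdropper.

The closest converse techniques use the spectral gap of incidence graphs over finite fields, for one-shot key agreement [8], [9], [10] and for information inequalities [11]. For a single time slot, our entropy inequality is related to the high–low incidence estimates of [12], [13]. Public discussion makes the slots dependent, so we need an inequality for arbitrary laws on $n$ slots, uniformly in $n$. We obtain it by combining Radon smoothing [14] with an approximate form of Edmonds' polymatroid intersection theorem [15]. The protocol uses the anisotropic balls of [16], [17].

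Our results concern pre-logs. The converse includes one-round protocols, which are the ones considered in [1], but the matching protocol is interactive.

Section II gives the model and Section III the main results. Section IV applies them to location, Section V lists some values, and Section VI concludes. The proofs are in the Appendices.

## II. Preliminaries

Throughout, $\{i,j,k\}=\{1,2,3\}$, pair subscripts are unordered, and $L=\log(1/\epsilon)$. Logarithms are binary unless stated otherwise.

The state $\theta$ has a continuous density on an open set $\Omega\subset\mathbb R^3$. User $i$ observes
$$X_i=\big(f_i(\theta)+\epsilon N_i,\ \ g_i(\theta)+\epsilon^{\alpha_i}N_i'\big),\qquad 0\le\alpha_i\le1 .$$
The maps $f_i:\Omega\to\mathbb R^2$ and $g_i:\Omega\to\mathbb R$ are smooth. The noises are standard Gaussian, and are independent of each other and of $\theta$. We assume the following.

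- **(A1)** Each $(f_i,g_i)$ has an invertible differential everywhere and a finite second moment. The map $(f_1,f_2,f_3)$ is injective.
- **(A2)** The unit vector fields $V_i$ spanning $\ker df_i$ are linearly independent at every point.
- **(A3)** For each pair $\{j,k\}$, the bracket $[V_j,V_k]$ lies in the span of $V_j,V_k$ either everywhere or nowhere. The pair is called *flat* in the first case and *curved* in the second.

For analytic maps on a connected domain, (A3) holds after a closed null set is removed. By the Frobenius theorem, a pair is flat exactly when $f_j$ and $f_k$ locally determine a common function with nonzero gradient.

The source is repeated independently over $n$ slots. Let $A_i$ consist of $X_i^n$ and the private randomness of user $i$. The users broadcast messages in a predetermined order, over any number of rounds. A message of user $i$ is a function of $A_i$ and the earlier messages. We call any such sequence of messages a *transcript*, and write $F$ for the complete one. For $j<k$, user $j$ finally computes $K_{jk}\in\{0,1\}^{\lfloor nR_{jk}\rfloor}$ and user $k$ computes $\hat K_{jk}$.

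**Definition 1.** The key rates $(R_{12},R_{13},R_{23})$ are achievable with public rates $(R_1,R_2,R_3)$ if there are protocols in which each user $i$ sends at most $nR_i$ bits and, for every pair, as $n\to\infty$,
$$\Pr\{K_{jk}\ne\hat K_{jk}\}\to0,\qquad \lfloor nR_{jk}\rfloor-H(K_{jk}\mid A_i,F)\to0 .$$

**Definition 2.** The degrees of freedom (DoF) $D_{12},D_{13},D_{23}\ge0$ are achievable with $r_1,r_2,r_3\in[0,\infty]$ if, for every $\gamma>0$ and all sufficiently small $\epsilon$, the key rates $(D_{jk}-\gamma)^+L$ are achievable with public rates $(r_i+\gamma)L$.

Let $Y_i$ be the cell of the $\epsilon$-grid that contains $f_i(\theta)$. Let $S$ be the cell that contains $(f_i(\theta),g_i(\theta))_{i=1}^3\in\mathbb R^9$.

## III. Main Result

Define
$$\mathcal C=\{\ell\in[0,1]^3:\ \ell_i\le\ell_j+\ell_k\ \text{ whenever }\{j,k\}\text{ is curved}\}.$$

**Theorem 1.** Assume (A1)–(A3) and $(\alpha_1,\alpha_2,\alpha_3)\in\mathcal C$. Then $(D_{12},D_{13},D_{23})$ is achievable with $(r_1,r_2,r_3)$ if and only if there is an $\ell\in\mathbb R^3$ such that, for every $i$,
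$$\alpha_i\le\ell_i\le\alpha_i+r_j+r_k,\tag{1}$$
$$D_{jk}\le 1-\ell_i,\tag{2}$$
$$D_{jk}\le\ell_j+\ell_k-\ell_i\quad\text{if }\{j,k\}\text{ is curved}.\tag{3}$$

*Proof:* Achievability is proved in Appendix B and the converse in Appendix C. ∎

The discussion confines the state to a box whose side along $V_i$ has length $\epsilon^{\ell_i}$. The key $K_{jk}$ is the position along $V_i$ inside the box. Moving along $V_j$ and $V_k$ shifts this position by about $\epsilon^{\ell_j+\ell_k}$ if the pair is curved, which limits the resolution at which users $j$ and $k$ can agree on it. The converse shows that no coding across slots does better. Its main ingredient is the following inequality.

**Theorem 2.** Assume (A1)–(A3). Let $\{j,k\}$ be curved, let $\mathcal K\subset\Omega$ be compact, and let $\gamma>0$. There is an $\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$, all $n$, and every random sequence $\theta^n$ with values in $\mathcal K^n$,
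$$H(S^n|Y_j^n)+H(S^n|Y_k^n)\le H(S^n|Y_i^n)+(1+\gamma)nL .\tag{4}$$

*Proof:* See Appendix A. ∎

For a flat pair, (4) fails when the states are independent and uniform on a surface tangent to $V_j$ and $V_k$.

**Remark 1.** If all pairs are flat, the region is the box $D_{jk}\le1-\alpha_i$, even with $r=0$. This box is the pre-log of the outer bound $R_{jk}\le I(X_j;X_k|X_i)$ of [6]. Linearizing the measurements at a point makes all pairs flat and leaves the pre-logs of all mutual informations unchanged. These pre-logs therefore do not determine the region.

The same method treats an eavesdropper who does not cooperate, as in [7].

**Theorem 3.** Assume (A1)–(A3), with all pairs curved, all $\alpha_i=0$, and $(f_1,f_2)$ injective. Suppose that user 3 is silent and that users 1 and 2 exchange at most $q\ge1$ messages of unrestricted rate. Then the largest achievable $D_{12}$ is
$$\frac{2q-2}{2q-1}.$$

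*Proof:* See Appendix D. ∎

For exact single-copy transformations of secret correlations, separations between numbers of rounds were shown in [18].

## IV. Application to Location-Derived Keys

As in [1], the users have independent circular Gaussian positions in the plane. User $i$ measures the distances $d_{ij},d_{ik}$ and the interior angle $\phi_i$. Two of these measurements are *fine*, with noise level $\epsilon$, and the third has noise level $\epsilon^{\alpha_i}$. There are 27 such patterns. The state is the triple of side lengths, and $\Omega$ is the set of nondegenerate triangles with no right angle.

**Proposition 1.** All 27 patterns satisfy (A1)–(A3). A pair is curved if and only if exactly one of its two users measures their mutual distance finely.

*Proof:* See Appendix E. ∎

Consider the *cyclic pattern*, with fine measurements $(d_{12},\phi_1)$, $(d_{23},\phi_2)$ and $(d_{31},\phi_3)$. All pairs are curved. The map $(f_1,f_2)$ is injective, so Theorem 3 applies when $\alpha=0$.

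**Corollary 1.** In the cyclic pattern with all $\alpha_i=0$, the DoF region consists of the nonnegative triples satisfying, for every $i$,
$$D_{ij}+D_{ik}+2D_{jk}\le2,\qquad D_{ij}+D_{ik}\le2(r_j+r_k).$$
If instead all $\alpha_i=\alpha$ and all $r_i=r$, the largest common DoF of the three keys is
$$\min\{\alpha+2r,\ 1/2,\ 1-\alpha\}.$$

*Proof:* Adding two instances of (3) gives $D_{ij}+D_{ik}\le2\ell_i$. Together with (1) and (2), this gives the two inequalities. Conversely, take $\ell_i=(D_{ij}+D_{ik})/2$. For the second claim, convexity and symmetry allow equal $\ell_i$, so we maximize $\min\{\ell,1-\ell\}$ over $\alpha\le\ell\le\alpha+2r$. ∎

In this pattern, linearization predicts the common DoF correctly exactly when $\alpha\ge1/2$.

**Remark 2.** The outer bound in [1, Corollary 1] does not hold in general, because its derivation keeps only the measurements of $d_{12}$ at users 1 and 2. Let $d_{12}$ and $\phi_3$ have noise level $\epsilon^\alpha$ with $0<\alpha<1$, and let all other measurements be fine. That bound on $R_{12}$ stays bounded as $\epsilon\to0$. However, users 1 and 2 both know the altitude $d_{13}\sin\phi_1=d_{23}\sin\phi_2$ finely, and one reconciliation message gives $D_{12}=1-\alpha$.

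## V. Numerical Results

The following values are obtained from (1)–(3) with $\alpha=0$ and unlimited discussion. The linearized model predicts the first column in every case.

| Number of curved pairs | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Largest sum of the DoF | 3 | 2 | 2 | 3/2 |
| Largest common DoF | 1 | 2/3 | 1/2 | 1/2 |

In the cyclic pattern, the common DoF $1/2$ requires $r\ge1/4$ when the public rates are equal. With user 3 silent, one, two, three and four messages give $D_{12}=0,\ 2/3,\ 4/5$ and $6/7$.

## VI. Conclusion

Under (A1)–(A3) and $\alpha\in\mathcal C$, the DoF region of three pairwise keys is determined by the noise exponents, the public rates and the curvature of each pair. The case $\alpha\notin\mathcal C$, the region for strictly one-round protocols, and the extension to more users remain open.

## Appendix A: Proof of Theorem 2

Let the curved pair be $\{1,2\}$. Fix an integer $m$ and put $b=\lceil\epsilon^{-1/m}\rceil$. In this appendix, logarithms have base $b$. We write $o(n)$ for $n$ times a quantity that vanishes as $b\to\infty$ with $m$ fixed, uniformly in $n$ and in the law of $\theta^n$. We omit the superscript $n$.

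Replacing the $\epsilon$-grid by the $b^{-m}$-grid changes the entropies by $o(n)$. Since $(f_1,f_2)$ is an immersion and $\mathcal K$ is compact, we have:

**(∗)** Given cells of side $\delta\le1$ for $f_1(\theta)$ and $f_2(\theta)$, the point $\theta\in\mathcal K$ lies in a bounded number of balls of radius $O(\delta)$.

Hence $H(S)=H(Y_1,Y_2)+o(n)$. It suffices to prove
$$H(Y_1,Y_2)+H(Y_3)\le H(Y_1)+H(Y_2)+n(m+3)+o(n),\tag{5}$$
because $(m+3)\log_2b=(1+3/m+o(1))L$ and $m$ is arbitrary.

### Step 1: The smoothing estimate

We use the following theorem [14]. Let $\rho(x,y)$ and $\psi(x,y)$ be smooth on $\mathbb R^2\times\mathbb R^2$, with $\psi$ compactly supported. Suppose that
$$\det\begin{pmatrix}0&\rho_y^T\\ \rho_x&\rho_{xy}\end{pmatrix}\ne0\quad\text{on }\{\rho=0\}\cap\operatorname{supp}\psi .$$
Then the operator with kernel $\psi\,\delta(\rho)$ and its adjoint map $L^2(\mathbb R^2)$ boundedly into the Sobolev space $H^{1/2}(\mathbb R^2)$.

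Locally, the image of $(f_1,f_2)$ is a hypersurface $\{\rho=0\}$ with $\nabla\rho\neq0$. The form $\omega=\rho_x^Tdf_1=-\rho_y^Tdf_2$ is nonzero and annihilates $V_1$ and $V_2$. Computing $d\omega(V_2,V_1)$ gives
$$\omega([V_1,V_2])=-(df_1V_2)^T\rho_{xy}\,(df_2V_1).$$
The vectors $df_1V_2$ and $df_2V_1$ are nonzero, and are orthogonal to $\rho_x$ and $\rho_y$ respectively. The determinant is therefore nonzero exactly when the pair is curved.

Take a smooth $\chi\ge0$ with compact support in $\Omega$ that equals 1 near $\mathcal K$. For $0\le u\le m$, define
$$B_u(\Phi,\Psi)=\sum_{z,z'\in\{-1,0,1\}^2}\int\Phi\big(f_1(\theta)+b^{-u}z\big)\,\Psi\big(f_2(\theta)+b^{-u}z'\big)\,\chi(\theta)\,d\theta .$$
By a partition of unity, the operator of this form and its adjoint map $L^2$ to $H^{1/2}$, with norms independent of $b$ and $u$.

A *level-$v$ cell* is a square of the $b^{-v}$-grid. Let $\Pi_v$ average over level-$v$ cells, and put $\Pi_{-1}=0$. The fractional Poincaré inequality gives $\|(I-\Pi_v)\Phi\|_2\le Cb^{-v/2}\|\Phi\|_{H^{1/2}}$. Define
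$$B_{u,v}(\Phi,\Psi)=B_u(\Pi_v\Phi,\Pi_v\Psi)-B_u(\Pi_{v-1}\Phi,\Pi_{v-1}\Psi).$$
Changing one argument at a time, we obtain
$$|B_{u,v}(\Phi,\Psi)|\le Cb^{(1-v)/2}\,\|\Pi_v\Phi\|_2\,\|\Pi_v\Psi\|_2 .\tag{6}$$
On functions constant on level-$u$ cells, $B_u=\sum_{v\le u}B_{u,v}$.

If some $\theta\in\mathcal K$ maps to the level-$u$ cells $y_1,y_2$, then a ball of radius of order $b^{-u}$ around it maps into their neighborhoods. Hence
$$B_u(1_{y_1},1_{y_2})\ge c\,b^{-3u}.\tag{7}$$

### Step 2: Multiscale information

For $s\in\{0,\dots,m\}^n$, let $|s|=\sum_ts_t$. Let $Y_i^s$ list the level-$s_t$ cell of $f_i(\theta_t)$ for each slot $t$. Define the random variables
$$h_i(s)=-\log P(Y_i^s),\qquad h_{12}(s)=-\log P(Y_1^s,Y_2^s),$$
$$\xi(s)=|s|+h_{12}(s)-h_1(s)-h_2(s),$$
$$\Lambda=\max_s\xi(s),\qquad\Gamma=\max_s\big[3|s|-h_1(s)-h_2(s)\big].$$
We repeatedly use the following consequence of Jensen's inequality:
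$$\mathbb E\max_aZ_a\le\log\sum_a\mathbb E\,b^{Z_a}.\tag{8}$$

Let $h_3=-\log P(Y_3)$. By (∗), each value of $(Y_1^s,Y_2^s)$ is compatible with at most $C^nb^{2(nm-|s|)}$ values of $Y_3$. Therefore $\mathbb E\,b^{h_3-h_{12}(s)}\le C^nb^{2(nm-|s|)}$. Since $\Gamma\le\Lambda+\max_s[2|s|-h_{12}(s)]$, inequality (8) gives
$$\mathbb E\Gamma\le\mathbb E\Lambda+2nm-H(Y_3)+o(n).\tag{9}$$

We will prove that
$$2\,\mathbb E\Lambda\le\mathbb E\Gamma+3n+o(n).\tag{10}$$
Then $\mathbb E\Lambda\le2nm-H(Y_3)+3n+o(n)$. This implies (5), because $\Lambda\ge\xi(m,\dots,m)$.

### Step 3: A bound for each weight

For $w\in[0,3]^{n\times m}$, put $w(s)=\sum_t\sum_{1\le v\le s_t}w_{tv}$ and
$$\Gamma_1^w=\max_s\,[w(s)-h_1(s)],\qquad\Gamma_2^w=\max_s\,[3|s|-w(s)-h_2(s)].$$
We claim that, for every fixed $u\in\{0,\dots,m\}^n$ and every fixed $w$,
$$\mathbb E\,b^{\xi(u)-(\Gamma_1^w+\Gamma_2^w)/2}\le\big(C(m+1)\big)^n\,b^{n/2}.\tag{11}$$

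Restrict both maxima to $s\le u$, which can only increase the left side. The restricted maxima $\Gamma_1',\Gamma_2'$ are functions of $Y_1^u$ and $Y_2^u$ respectively. Define step functions on $(\mathbb R^2)^n$, vanishing on cells of probability zero, by
$$\Phi=b^{2|u|-h_1(u)-\Gamma_1'/2},\qquad\Psi=b^{2|u|-h_2(u)-\Gamma_2'/2}.$$

Let $\Pi_s=\bigotimes_t\Pi_{s_t}$. For $s\le u$ we have $\Gamma_1'\ge w(s)-h_1(s)$, so $\Pi_s\Phi\le b^{2|s|-w(s)/2-h_1(s)/2}$. Cells at level $s$ have volume $b^{-2|s|}$. Hence
$$\|\Pi_s\Phi\|_2^2\le b^{2|s|-w(s)},\qquad\text{and likewise}\qquad\|\Pi_s\Psi\|_2^2\le b^{w(s)-|s|}.$$

Norms of bilinear forms on Hilbert spaces multiply under tensor products. Thus (6) gives
$$\Big(\bigotimes_tB_{u_t}\Big)(\Phi,\Psi)\le\sum_{s\le u}C^nb^{(n-|s|)/2}\,b^{|s|/2}\le\big(C(m+1)\big)^nb^{n/2}.$$
By (7), the left side is at least
$$c^nb^{-3|u|}\,\mathbb E\big[b^{h_{12}(u)}\,\Phi(Y_1^u)\,\Psi(Y_2^u)\big]=c^n\,\mathbb E\,b^{\xi(u)-(\Gamma_1'+\Gamma_2')/2}.$$
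This proves (11).

### Step 4: Choosing the weight

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Define
$$\Delta=\max_{i\in\{1,2\},\,s,\,s'}\big[h_i(s\vee s')+h_i(s\wedge s')-h_i(s)-h_i(s')\big]\ge0.$$
For each bracket $Z$ in this maximum,
$$\mathbb E\,b^Z\le\sum\frac{P(y^s)P(y^{s'})}{P(y^{s\wedge s'})}\le1,$$
where the sum runs over the pairs $(y^s,y^{s'})$ that agree at level $s\wedge s'$. By (8), $\mathbb E\Delta=o(n)$.

**Lemma 1.** Let $J=9m^2$. For every realization, there is a $w$ with entries in $\{0,1/m,\dots,3\}$ such that
$$\Gamma_1^w+\Gamma_2^w\le\Gamma+J\Delta+2n .$$

*Proof:* Fix the realization. By the minimax theorem, the minimum of $\Gamma_1^w+\Gamma_2^w$ over $[0,3]^{n\times m}$ equals the maximum of
$$Q(\pi,\pi')=3\sum_{t,v}\min(p_{tv},p'_{tv})-\mathbb E_\pi h_1-\mathbb E_{\pi'}h_2$$
over distributions $\pi,\pi'$ on $\{0,\dots,m\}^n$. Here $p_{tv}=\pi(s_t\ge v)$, and $p'_{tv}$ is defined in the same way from $\pi'$.

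Draw $J$ independent samples from each maximizer. Each empirical marginal has expected absolute error at most $1/(2\sqrt J)$. So for some two lists of samples, the empirical distributions reduce $Q$ by at most $3nm/\sqrt J=n$.

Apply a bubble-sort network to each list, with comparator $(s,s')\mapsto(s\vee s',s\wedge s')$. This sorts every coordinate and preserves the marginals. Each list needs at most $J^2/2$ comparators, and each comparator raises the sum of the $h_i$-values by at most $\Delta$. Thus $Q$ falls by at most a further $J\Delta$.

For the sorted lists $s^1\ge\dots\ge s^J$ and $s'^1\ge\dots\ge s'^J$,
$$Q=\frac1J\sum_{a=1}^J\big[3|s^a\wedge s'^a|-h_1(s^a)-h_2(s'^a)\big].$$
Both $h_i$ are nondecreasing, so each term is at most $\Gamma$. Finally, rounding $w$ down to multiples of $1/m$ costs at most $n$. ∎

There are at most $(m+1)^n(3m+1)^{nm}$ pairs $(u,w)$ with such a $w$. By (8) and (11),
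$$\mathbb E\max_{u,w}\big[\xi(u)-(\Gamma_1^w+\Gamma_2^w)/2\big]\le n/2+o(n).$$
By Lemma 1, this maximum is at least $\Lambda-(\Gamma+J\Delta+2n)/2$. This proves (10) and the theorem. ∎

## Appendix B: Achievability in Theorem 1

### Conventions

Fix $\eta>0$. Choose a compact $\mathcal K\subset\Omega$ and a constant $\kappa$ such that the event
$$\mathcal G=\{\theta\in\mathcal K,\ \text{all noise variables have magnitude at most }\kappa\}$$
has probability at least $1-\eta$. Constants in $O(\cdot)$ do not depend on $\epsilon$ or $n$. We write $x\lesssim y$ for $x\le y+c\eta L+O(1)$, where $c$ does not depend on $\eta$ or $\epsilon$. We write $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$. By the second-moment assumption, an event of probability at most $\eta$ contributes at most $9\eta L+O(1)$ to the entropy of $S$.

Let $\tilde Y_i$ consist of $Y_i$ and the cell of $g_i(\theta)$ in the $\epsilon^{\alpha_i}$-grid. The noise is Gaussian and has the same scale as these cells. Hence, for every function $Z$ of $\theta$,
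$$H(\tilde Y_i|X_i)=O(1),\qquad I(X_i;\theta|\tilde Y_i,Z)=O(1).\tag{12}$$
On $\mathcal K$, the variable $S$ takes $O(\epsilon^{-3})$ values, each with probability $O(\epsilon^3)$. Likewise, $\tilde Y_i$ takes $O(\epsilon^{-2-\alpha_i})$ values, each with probability $O(\epsilon^{2+\alpha_i})$. Since $H(\tilde Y_i|S)=O(1)$, (12) gives
$$H(S|X_i)\approx H(S|\tilde Y_i)\approx(1-\alpha_i)L.\tag{13}$$

### Geometry of the boxes

Let $\ell\in\mathcal C$ have positive coordinates, and put $\delta_i=\epsilon^{\ell_i}$. Give the tangent vector $\sum_iv_iV_i$ the norm $\max_i|v_i|/\delta_i$, and let $\operatorname{dist}_\ell$ be the associated path metric. Near $\mathcal K$, points at Euclidean distance $O(\epsilon)$ are at $\operatorname{dist}_\ell$-distance $O(1)$. Let $\mathcal N_\ell$ be a maximal 1-separated subset of $\mathcal K$. A *$V_i$-arc* is a piece of an integral curve of $V_i$.

**Lemma 2.** Fix $C$. For small $\epsilon$, the following hold uniformly in $p\in\mathcal K$.

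(a) The ball $\{\operatorname{dist}_\ell(\cdot,p)\le C\}$ contains $O(1)$ points of $\mathcal N_\ell$. Also, $|\mathcal N_\ell|=O(\epsilon^{-3})$.

(b) If $\operatorname{dist}_\ell(p',p)\le C$ and $|f_i(p')-f_i(p)|\le C\epsilon$, then $p'$ lies within Euclidean distance $O(\epsilon)$ of a $V_i$-arc of length $O(\delta_i)$ centered at $p$.

*Proof:* We construct functions $u_i$ on a fixed-size neighborhood of $p$, with uniformly bounded derivatives up to second order. They will satisfy $u_i(p)=0$, $V_ju_i(p)=V_ku_i(p)=0$ and $|V_iu_i|\ge c>0$. On every $\operatorname{dist}_\ell$-ball of fixed radius about $p$, they will also satisfy
$$|u_i|=O(\delta_i).\tag{14}$$

If $\{j,k\}$ is flat, take $u_i$ with $V_ju_i=V_ku_i=0$ identically. Then (14) is immediate.

If $\{j,k\}$ is curved, $f_j$ maps the $V_k$-arc through $p$ to a regular plane curve. Let $u_i(\theta)$ be the signed distance from $f_j(\theta)$ to this curve. Then $V_ju_i=0$ everywhere, and $V_ku_i=0$ on the arc.

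Since $V_kf_k=0$, we have $|f_k-f_k(p)|=O(\delta_i+\delta_j)$ on the ball. Each point of the ball is therefore within $O(\delta_i+\delta_j)$ of the arc. It follows that
$$\delta_k|V_ku_i|=O(\delta_k\delta_i+\delta_k\delta_j)=O(\delta_i),$$
where we used $\ell_i\le\ell_j+\ell_k$. Integrating along paths gives (14).

The functions $u_1,u_2,u_3$ form a chart of bounded distortion. By (14), balls of fixed radius have volume $O(\delta_1\delta_2\delta_3)$. Flowing successively along the three fields for times smaller than $\delta_i/6$ shows that balls of radius $1/2$ have volume at least $c\,\delta_1\delta_2\delta_3$. This proves (a).

For (b), $f_i$ is a submersion, so $p'$ is within $O(\epsilon)$ of a point $p''$ on the local $V_i$-arc through $p$. By (14), $|u_i(p'')|=O(\delta_i)$. The claim follows from $|V_iu_i|\ge c$. ∎

Call a random variable $U\in\mathcal N_\ell$ an *$\ell$-description* if $\operatorname{dist}_\ell(U,\theta)=O(1)$ on $\mathcal G$.

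**Lemma 3.** Let $\ell,\ell'\in\mathcal C$ have positive coordinates, and let $U$ be an $\ell$-description. Put $\lambda_a=\max(\ell_a,\alpha_a)$ for $a=1,2,3$. Then
$$H(S|X_a,U)\lesssim(1-\lambda_a)L.\tag{15}$$
If $\ell_i'\le\lambda_i$, user $i$ can compute from $(X_i,U)$ an $\ell'$-description $U'$ such that, for every $a$,
$$H(U'|X_a,U)\lesssim(\ell'_a-\lambda_a)^+L.\tag{16}$$

*Proof:* Given $(X_a,U)$, call a point of $\mathcal K$ *consistent* if it obeys the distance bound to $U$ and explains $X_a$ with noise magnitudes at most $\kappa$. On $\mathcal G$, the true state is consistent.

By Lemma 2(b) and $V_ag_a\ne0$, all consistent points lie within $O(\epsilon)$ of one $V_a$-arc of length $O(\epsilon^{\lambda_a})$. This proves (15). It also shows that the consistent set is covered by $O(\epsilon^{-(\ell'_a-\lambda_a)^+})$ unit $\operatorname{dist}_{\ell'}$-balls.

For $a=i$, the consistent set has bounded $\operatorname{dist}_{\ell'}$-diameter. User $i$ outputs the first point of $\mathcal N_{\ell'}$ within distance 1 of this set, or a default point if the set is empty. This is an $\ell'$-description. Lemma 2(a) and the covering bound give (16). ∎

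### The protocol

Let $\ell$ satisfy (1)–(3), so that $\ell\in\mathcal C$. Fix an integer $M$ and put $\mu=1/M$. Below, any exponent larger than 1 is replaced by 1. This preserves the inequalities $\ell_i\le\ell_j+\ell_k$.

*Initialization.* Each user publishes its measurement of $f_i$, clipped to a bounded range and quantized at resolution $\epsilon^\mu$. This takes $2\mu L+O(1)$ bits per slot. The injective immersion $(f_1,f_2,f_3)$ is bi-Lipschitz on $\mathcal K$, so these messages determine a $(\mu,\mu,\mu)$-description.

Using Lemma 3, user 1 refines it to the exponent $(\max(\alpha_1,\mu),\alpha_2+\mu,\alpha_3+\mu)$. User 2 then refines it to $\alpha+\mu\mathbf 1$, where $\mathbf 1=(1,1,1)$. Both exponents lie in $\mathcal C$. In both steps, the entropies in (16) are $\lesssim\mu L$.

*Refinement.* By (1), we can write $\ell_i-\alpha_i=x_{ji}+x_{ki}$ with $0\le x_{ji}\le r_j$ and $0\le x_{ki}\le r_k$. The users perform $M$ cycles. In each cycle, every user $j$ applies Lemma 3 once, raising coordinate $i$ by $x_{ji}/M$ and coordinate $k$ by $x_{jk}/M$.

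Each cycle starts at a point $\alpha+t(\ell-\alpha)+\mu\mathbf 1$ with $0\le t\le1$. Since $\mathcal C$ is convex, this point satisfies the required triangle inequalities with slack $\mu$. No coordinate grows by more than $\mu$ during a cycle. All intermediate exponents therefore lie in $\mathcal C$, and the last one is $\ell+\mu\mathbf 1$.

Each sequence of $n$ descriptions is sent by Slepian–Wolf binning. One bin index serves both listeners, at a rate slightly above the larger of their two conditional entropies. By (16), the total rate of user $j$ is $\lesssim(r_j+O(\mu))L$. The decoding errors are exponentially small in $n$.

*Key extraction.* Let $T$ collect the initial quantizations and all the descriptions of one slot. Summing (16) gives
$$H(T|X_i)\lesssim(\ell_i-\alpha_i+O(\mu))L.$$

Let $e_i$ be the $i$th unit vector. By (2) and (3), the exponent $\ell+\mu\mathbf 1+D_{jk}e_i$ lies in $\mathcal C$. User $j$ computes a description $Z_{jk}$ with this exponent. By (16), $H(Z_{jk}|X_k,T)\lesssim0$, so user $k$ recovers $Z_{jk}^n$ from a bin index of rate $\lesssim0$. By (13) and (15),
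$$H(Z_{jk}|X_i,T)\ge H(S|X_i)-H(T|X_i)-H(S|X_i,Z_{jk})\gtrsim(D_{jk}-O(\mu))L .$$

We now apply privacy amplification [4], [19]. For i.i.d. pairs $(Z,E)$ with $Z$ finite, a random hash of $Z^n$ at any rate below $H(Z|E)-R'$ is exponentially close to uniform, given $E^n$ and any further $nR'$ bits. Take $E=(X_i,T)$, and count the three final bin indices as the further bits. Outside an event of exponentially small probability, all other messages are functions of $T^n$. Definition 1 is therefore met for all three keys, for some fixed choice of bins and hashes.

Choosing first $\mu$, then $\eta$, and then $\epsilon$ small completes the proof. ∎

## Appendix C: Converse in Theorem 1

We keep the conventions of Appendix B. Fix $\mu>0$, and let $\alpha^\mu\in\mathcal C$ have coordinates $\max(\alpha_i,\mu)$. Define a function $G$ of the state as follows. It records whether $\theta\in\mathcal K$. If so, it also records a nearest point of $\mathcal N_{\alpha^\mu}$, and otherwise it records $S$.

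Given $\tilde Y_i$, a state in $\mathcal K$ lies within $O(\epsilon)$ of a bounded number of $V_i$-arcs of length $O(\epsilon^{\alpha_i})$. By Lemma 2(a), this leaves $O(\epsilon^{-\mu})$ values of $G$. By Lemma 2(b), $H(\tilde Y_i|Y_i,G)=O(1)$. With (12), we obtain
$$H(G|X_i)\lesssim\mu L,\qquad I(X_i;\theta|Y_i,G)=O(1).\tag{17}$$

Consider protocols that achieve $(D_{12},D_{13},D_{23})$ with slack $\gamma$ in Definition 2. For a transcript $W$, define
$$\ell_i(W)=1-\frac{H(S^n|A_i,G^n,W)}{nL}.$$
A relation holds *in the limit* if its error vanishes as $n\to\infty$, then $\epsilon\to0$, and then $\eta,\mu,\gamma\to0$.

We use a standard property of transcripts. Let $B_i=(\theta^n,A_j,A_k)$. Each message is a function of the past and of either $A_i$ or $B_i$. By the chain rule, for every $Z$,
$$I(A_i;B_i|Z,W)\le I(A_i;B_i|Z).\tag{18}$$

**(a) Initial value and increments.** By (13) and (17), $\ell_i(\emptyset)=\alpha_i$ in the limit. A message of user $i$ does not change $\ell_i$. A message of another user increases it by at most the message length divided by $nL$. Hence $\ell(F)$ satisfies (1) in the limit.

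**(b) Every transcript has $\ell(W)\in\mathcal C$ in the limit.** Compare $H(S^n|A_i,G^n,W)$ and $H(S^n|Y_i^n,G^n,W)$ with $H(S^n|A_i,Y_i^n,G^n,W)$. The first exceeds it by at most $H(Y_i^n|A_i)=O(n)$. By (18) and (17), the second exceeds it by at most
$$I(A_i;B_i|Y_i^n,G^n)=nI(X_i;\theta|Y_i,G)=O(n).$$
So we may replace $A_i$ by $Y_i^n$ in the definition of $\ell_i(W)$.

Now condition on a value of $(G^n,W)$. In the slots with $\theta\notin\mathcal K$, the variable $S$ is fixed. Theorem 2 applies to the conditional law of the remaining slots. After averaging, a curved pair satisfies, in the limit,
$$(1-\ell_j(W))+(1-\ell_k(W))\le(1-\ell_i(W))+1 .$$
This is $\ell_i(W)\le\ell_j(W)+\ell_k(W)$.

**(c) Publishing a key.** Let $K=K_{jk}$, as computed by user $j$. Then $W=(F,K)$ is a transcript, and $\ell_j(W)=\ell_j(F)$. By Fano's inequality, $\ell_k(W)=\ell_k(F)$ in the limit. For the third coordinate,
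$$nL\,[\ell_i(W)-\ell_i(F)]=I(S^n;K|A_i,G^n,F)\ge H(K|A_i,F)-H(G^n|A_i)-H(K|S^n,G^n,F).$$
The first term on the right is $nR_{jk}-o(n)$, and the second is bounded by (17). By (18), (12) and Fano's inequality, the last term is at most
$$I(A_j;B_j|S^n,G^n)+H(K|A_k,F)=O(n).$$
Thus $\ell_i(W)\ge\ell_i(F)+D_{jk}$ in the limit.

Let $\ell$ be a limit point of $\ell(F)$. It satisfies (1) by (a). Since $\ell_i(W)\le1$, (c) gives (2). Applying (b) to $W=(F,K_{jk})$ gives (3). ∎

## Appendix D: Proof of Theorem 3

*Converse.* Apply Appendix C to each prefix of the transcript, and pass to a common limit point with a fixed order of speakers. Let $\beta=\ell_3(F)$. Initially, $\ell_1=\ell_2=0$.

A message leaves the coordinate of its speaker unchanged. By (b), the coordinate of the listener is then at most that of the speaker plus $\beta$. By induction, after $\tau\ge1$ messages,
$$\max(\ell_1,\ell_2)\le\tau\beta,\qquad\ell_1+\ell_2\le(2\tau-1)\beta.$$
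By (2) and (3),
$$D_{12}\le\min\{1-\beta,\ (2q-2)\beta\}\le\frac{2q-2}{2q-1}.$$

*Achievability.* Let $q\ge2$ and $\beta=1/(2q-1)$. User 1 first publishes its measurement of $f_1$, clipped and quantized at resolution $\epsilon^\beta$. Since $(f_1,f_2)$ is bi-Lipschitz on $\mathcal K$, user 2 can compute a $(\beta,\beta,\beta)$-description, which it includes in the second message. Given $X_3$, these two variables together take $O(\epsilon^{-\beta})$ values on $\mathcal G$.

The users then alternate. In message $\tau=2,\dots,q$, the speaker has coordinate $(\tau-1)\beta$. It uses Lemma 3 to raise the coordinate of the listener to $\tau\beta$, and publishes the new description. The third coordinate stays at $\beta$, and all these exponents lie in $\mathcal C$. By (16), the published variables $T$ satisfy $H(T|X_3)\lesssim\beta L$.

At the end, $\ell_1+\ell_2=1$. The last speaker can therefore compute a description $Z$ whose third exponent is 1, and append a bin index of $Z^n$ to the last message. As in Appendix B, this index has rate $\lesssim0$, and $H(Z|X_3,T)\gtrsim(1-\beta)L$. Privacy amplification gives $D_{12}=1-\beta$. ∎

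## Appendix E: Proof of Proposition 1

Use the coordinates $a_i=d_{jk}$, and write $\partial_i=\partial/\partial a_i$ and $c_i=\cos\phi_i$.

Two sides and their included angle form a chart, and the second moments are finite. If all three sides are measured finely by some user, the fine measurements determine the triangle. If $d_{jk}$ is not, then users $j$ and $k$ measure their angles and one further side each, which again determines it. This proves (A1).

Up to scaling, $V_i=\partial_i$ if user $i$ measures both of its distances finely. If it measures $d_{ij}$ and $\phi_i$ finely, then $V_i=\partial_j+c_k\partial_i$.

The matrix with rows $V_i$ has at most one off-diagonal entry in each row, and that entry equals 1. If these entries form no cycle, the determinant is a product of cosines and ones. If they form a 2-cycle, it is $c_k^2-1$ times a cosine or one. If they form a 3-cycle, it is $1+c_1c_2c_3$. None of these vanishes on $\Omega$, which proves (A2).

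Consider the pair $\{1,2\}$. If both users measure $d_{12}$ finely, it is a common function. If neither does, the altitude $d_{13}\sin\phi_1=d_{23}\sin\phi_2$ is a common function. In both cases the pair is flat.

If only user 1 does, then $V_2=\partial_3+c_1\partial_2$, and there are two possibilities.

- If $V_1=\partial_1$, then $[V_1,V_2]=-\dfrac{a_1}{a_2a_3}\,\partial_2$.
- If $V_1=\partial_2+c_3\partial_1$, then $V_1c_1=0$, and $[V_1,V_2]=-(V_2c_3)\,\partial_1=\dfrac{\sin\phi_1\sin\phi_3}{a_2}\,\partial_1$.

In both cases the bracket lies outside the span of $V_1,V_2$ everywhere, so the pair is curved. ∎
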